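# Limiting Spectra of Sample Covariance Matrices under Weak Serial and General Cross-Sectional Dependence when $p/n\to0$

Claude

*Autonomous unpublished manuscript*

Let the columns of a real $p\times n$ random matrix $X$ be successive observations of a panel. For a nonrandom nonnegative definite $T$ with tight spectral distribution, put
$$A=\sqrt{\frac np}\;T^{1/2}\Big(\frac1nXX^T-\frac1nE[XX^T]\Big)T^{1/2},$$
and let $p\to\infty$ with $p/n\to0$. We assume that the columns are weakly dependent in time, have bounded second moment matrices, and satisfy a fourth moment condition on their lengths. Independence, linearity and stationarity are not required. We prove that the spectral distribution of $A$ is asymptotic, in probability, to that of a Gaussian matrix with the same covariance. It is given by a matrix Dyson equation for every $T$ if and only if the inner product of two independent observations satisfies a Lindeberg condition. When $T$ is the population covariance matrix and its limiting spectrum is bounded and not concentrated at zero, we find necessary and sufficient conditions for the limit law of Pan and Gao. These conditions remain sufficient for unbounded spectra. For independent columns the convergence is almost sure, so their theorem is a special case.

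AMS subject classifications: 60B20, 60F15, 62M10.

Key words: Sample covariance matrix, panel data, matrix Dyson equation, semicircle law, weak dependence.

## 1. Introduction

When the dimension $p$ is large but much smaller than the sample size $n$, it is natural to study the fluctuation of a sample covariance matrix about its mean, magnified by $\sqrt{n/p}$. For i.i.d. entries with a finite fourth moment, Bai and Yin [3] showed that its spectrum follows the semicircle law. Pan and Gao [16] mixed the rows by a matrix $T^{1/2}$. They obtained a deformed semicircle law $F_H$, determined by the limiting spectral distribution $H$ of $T$; see also [6].

Their motivation was a panel of $p$ time series. For such data the model is restrictive in two ways. Observations at different times are independent, and all cross-sectional dependence comes from a linear map applied to independent variables. Autoregressions and common volatility are both excluded.

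Later work relaxes these restrictions separately. Xie [23] and Wang and Zhu [21] allow dependent coordinates, but need independent observations whose quadratic forms concentrate. Wang and Paul [20] allow serial correlation of separable form. Wang, Aue and Paul [19] treat short memory linear processes with simultaneously diagonalizable coefficients. Bhattacharjee and Bose [7] treat moving averages whose coefficients converge jointly in the sense of free probability. These works give sufficient conditions. In the regime $p/n\to c>0$, Yaskov [24] studied necessary and sufficient conditions for independent observations.

We remove both restrictions together and ask which law then appears. Under the moment and weak dependence assumptions (A1)–(A3) below, the answers are as follows.

- The spectrum is always asymptotic to that of a Gaussian matrix with the same covariance (Theorem 1).
- A Lindeberg condition on inner products is necessary and sufficient for the matrix Dyson equation to describe the spectrum for every $T$ (Theorem 2).
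- If $T$ is the population covariance and $H\ne\delta_0$ has bounded support, the limit is $F_H$ exactly when a condition of this type holds and certain quadratic and lagged bilinear forms obey a law of large numbers. Sufficiency holds for every $H\neq\delta_0$ (Theorem 3).
- For stationary panels with concentrated bilinear forms and square summable autocovariances, only the spectral density matters (Theorem 4).

Several tools come from elsewhere. We use Hannan's condition [12], the associated martingale approximation, and Lindeberg's method as in [9, 16]. Gaussian comparison for sums of independent or Markov dependent matrices is developed in [8, 18], and for stationary fields in [5]. The passage from a Gaussian matrix to the Dyson equation follows [11], and the role of crossing terms is taken from [17, 4]. Lemma 1 is a matrix form of a variational principle in [1]; see also [14]. The main new points are the characterizations in Theorems 2 and 3 and the generality in which they hold.

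Section 2 states the theorems, and Section 3 draws consequences for testing. Section 4 discusses their limits. The proofs occupy Section 5.

## 2. Large sample theory

Throughout, $n=n(p)$ and $p/n\to0$ as $p\to\infty$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For $p\times p$ matrices write
$$\langle B\rangle=p^{-1}\operatorname{tr}B,\qquad |B|_r=\langle (B^*B)^{r/2}\rangle^{1/r},\qquad \|U\|_{L^2}=(E|U|_2^2)^{1/2}.$$
The empirical spectral distribution of $B$ is $F^B$, and $\mathcal L$ is the Lévy distance.

For each $p$, let $(\xi_t)_{t\in\mathbb Z}$ be independent random elements of arbitrary spaces. Put $\mathcal F_t=\sigma(\xi_s:s\le t)$ and $\Pi_t=E(\cdot|\mathcal F_t)-E(\cdot|\mathcal F_{t-1})$. Let $X=(x_1,\dots,x_n)$, where $x_t\in\mathbb R^p$ is $\mathcal F_t$-measurable. Suprema below run over all $p$ and $1\le t\le n$.

**(A1)** The variables $\|x_t\|^4/p^2$ are uniformly integrable, and $\sup\|Ex_tx_t^T\|<\infty$.

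**(A2)** $\sup p^{-1}E\|x_t-E(x_t|\xi_{t-m},\dots,\xi_t)\|^2\to0$ as $m\to\infty$.

**(A3)** $\sum_{k\ge0}\theta_k<\infty$, where $\theta_k=\sup p^{-1/2}\|\Pi_{t-k}(x_tx_t^T)\|_{L^2}$.

For independent columns, take $\xi_t=x_t$; then (A2) and (A3) follow from (A1). More generally, let $x_t^{(k)}$ be $x_t$ with $\xi_{t-k}$ replaced by an independent copy, and let
$$\delta_{k,r}=\sup p^{-1/2}\big(E\|x_t-x_t^{(k)}\|^r\big)^{1/r}$$
be Wu's dependence measure [22]. Under (A1), summability of $\delta_{k,4}$ implies (A2) and (A3). Indeed, $\theta_k\le C\delta_{k,4}$, and the supremum in (A2) is at most $\sum_{k>m}\delta_{k,4}^2$.

Let $T$ be nonrandom, real symmetric and nonnegative definite, with $\{F^T\}$ tight. Put $\Sigma=n^{-1}E[XX^T]$ and
$$A=\sqrt{n/p}\;T^{1/2}(n^{-1}XX^T-\Sigma)T^{1/2}.\tag{2.1}$$
Set $y_t=T^{1/2}x_t$ for $1\le t\le n$ and $y_t=0$ otherwise. Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of everything else.

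We attach two distributions to a square integrable Hermitian random matrix $U$. Let $W_U$ be the centered Gaussian Hermitian matrix with the same second moments $EU_{ij}U_{kl}$, and put $\gamma_U=EF^{W_U}$. Next let $\mathcal S_U(B)=E[UBU]$. For $z\in\mathbb C^+$, the matrix Dyson equation
$$-M(z)^{-1}=zI+\mathcal S_U(M(z))\tag{2.2}$$
has a unique solution with positive definite imaginary part [13]. Its normalized trace is the Stieltjes transform of a probability distribution $\mu_U$ [15, Chapters 9–10].

**Theorem 1.** *Under (A1)–(A3), $\mathcal L(F^A,\gamma_A)\to0$ in probability. The convergence is almost sure if the columns are independent. It is also almost sure if, for some $r>4$, $\sup p^{-r/2}E\|x_t\|^r<\infty$ and $\sum_k\delta_{k,r}<\infty$.*

Call a sequence of random vectors $w\in\mathbb R^p$ *delocalized* if, with $w'$ an independent copy,
$$\frac1pE\big[(w^Tw')^2\,1(|w^Tw'|>\varepsilon p)\big]\to0\quad\text{for every }\varepsilon>0.\tag{2.3}$$
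For example, $E(w^Tw')^4=o(p^3)$ suffices.

**Theorem 2.** *Assume (A1)–(A3).*

*(a) The vector $x_\tau$ is delocalized if and only if $\mathcal L(F^A,\mu_A)\to0$ in probability for every sequence $T$ with $\{F^T\}$ tight.*

*(b) For a given sequence $T$ with $\|T\|$ and $\|EA^2\|$ bounded, $\mathcal L(F^A,\mu_A)\to0$ in probability if and only if $y_\tau$ is delocalized.*

For a distribution $H\ne\delta_0$ on $[0,\infty)$, the law $F_H$ of [16] has Stieltjes transform $s_1$, where
$$s_1(z)=-\int\frac{dH(u)}{z+us_2(z)},\qquad s_2(z)=-\int\frac{u\,dH(u)}{z+us_2(z)},\tag{2.4}$$
and $s_2(z)$ is the unique solution in $\mathbb C^+$ of the second equation.

**Theorem 3.** *Assume (A1)–(A3), $\Sigma=I$, and $F^T\to H\ne\delta_0$ weakly. Put $y_t^c=1_{[0,c]}(T)y_t$. Suppose that, for all sufficiently large continuity points $c$ of $H$:*

*(i) $y_\tau^c$ is delocalized;*

*(ii) for all integers $j,k\ge0$,*
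$$p^{-1}(y^c_\tau)^TT^jy^c_{\tau+k}\to1_{\{k=0\}}\int_{[0,c]}u^{j+1}dH(u)\quad\text{in probability.}$$

*Then $F^A\to F_H$ weakly in probability. If $H$ has bounded support, these conditions are also necessary.*

**Theorem 4.** *Assume (A1)–(A3). Let the columns come from a stationary sequence with $\Gamma_k=Ex_0x_k^T$ and $\sum_{k\in\mathbb Z}\sup_p\|\Gamma_k\|^2<\infty$. Suppose that*
$$p^{-1}x_0^TBx_k-\langle B\Gamma_k\rangle\to0\quad\text{in probability}\tag{2.5}$$
*for every $k\ge0$ and every sequence of real symmetric $B$ of bounded norm. Put $f(\lambda)=\sum_{k\in\mathbb Z}T^{1/2}\Gamma_kT^{1/2}\cos k\lambda$. Then $\mathcal L(F^A,\nu)\to0$ in probability, where $\nu$ has Stieltjes transform $\langle M(z)\rangle$, $\operatorname{Im}M(z)>0$, and*
$$-M(z)^{-1}=zI+\frac1{2\pi}\int_{-\pi}^{\pi}f(\lambda)\langle f(\lambda)M(z)\rangle\,d\lambda.\tag{2.6}$$

Under either almost sure hypothesis of Theorem 1, the convergence in Theorems 2–4 is almost sure as well.

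**Remark 1.** For i.i.d. standardized entries with a finite fourth moment, the forms in (ii) have variance $O(1/p)$, and $E((y^c_1)^Ty^c_2)^4=O(p^2)$. Also $\|x_t\|^2/p\to1$ in $L^2$, which gives (A1). Thus Theorems 1 and 3 contain the theorem of [16], whose case $H=\delta_0$ follows from the rank inequality. Theorem 4 covers i.i.d. columns with concentrated quadratic forms, as in [21].

**Remark 2.** Theorem 4 applies to $x_t=\sum_{k\ge0}\Psi_k\xi_{t-k}$, where the $\xi_t\in\mathbb R^p$ are i.i.d. with independent standardized coordinates and bounded fourth moments. It suffices that $\|\Psi_k\|\le\psi_k$ for all $p$, with
$$\sum_k\psi_k\Big(\sum_{j\ge k}\psi_j^2\Big)^{1/2}<\infty.\tag{2.7}$$
The $\Psi_k$ need not commute. Long memory $\psi_k=(k+1)^{d-1}$ is allowed for $d<1/4$.

## 3. Hypothesis testing

Pan and Gao proposed a Cramér–von Mises statistic for the hypothesis of no cross-sectional correlation. Consider its one-sample version
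$$L_n=\int(F^A-F_{sc})^2\,dF_{sc},$$
where $F_{sc}$ is the semicircle law of variance one. Theorem 3 determines when $L_n$ tends to zero under that hypothesis.

**Proposition 3.1.** *Assume (A1)–(A3) and $\Sigma=T=I$. Then $L_n\to0$ in probability if and only if $y_\tau$ is delocalized and $p^{-1}y_\tau^Ty_{\tau+k}\to1_{\{k=0\}}$ in probability for every $k\ge0$.*

*Proof.* Let $D=\sup|F^A-F_{sc}|$. Monotonicity of distribution functions gives $D^3/3\le L_n\le D^2$. Since $F_{sc}$ is continuous, the claim is Theorem 3 with $H=\delta_1$. ∎

Each condition can fail while the other two hold, even though $\Sigma=I$.

1. *Localization.* Let the $x_t$ be i.i.d., each equal to $\sqrt p$ times a uniformly chosen signed coordinate vector. Then $W_A$ is diagonal with $N(0,1-1/p)$ entries. Hence $F^A$ tends to the normal law, although $\mu_A\to F_{sc}$.
2. *Common volatility.* Let $x_t=\sigma_tg_t$, with i.i.d. standard Gaussian vectors $g_t$ and independent i.i.d. scalars $\sigma_t$ satisfying $E\sigma_t^2=1<E\sigma_t^4<\infty$. By Theorem 2, (5.8) and Lemma 1, the limit is a semicircle law of variance $E\sigma_t^4$.
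3. *Serial correlation.* Take $p$ independent Gaussian AR(1) series with unit variance and coefficient $0<a<1$. Theorem 4 gives a semicircle law of variance $(1+a^2)/(1-a^2)$.

On the other hand, concentration of all quadratic forms is not needed. For even $p$, let the $x_t$ be i.i.d., equal to $\sqrt2(g,0)$ or $\sqrt2(0,g)$ with equal probabilities, where $g$ is standard Gaussian in $\mathbb R^{p/2}$. Then (2.5) fails, but $L_n\to0$. This is Adamczak's example, discussed in [24].

## 4. Conclusions and discussion

Under (A1)–(A3), the theorem of [16] separates into three statements. Gaussian behavior always holds. The Dyson equation is a consequence of delocalization. The particular law $F_H$ needs, in addition, the law of large numbers in Theorem 3(ii). A large value of $L_n$ therefore need not indicate cross-sectional correlation.

Necessity in Theorem 3 is proved only for $H$ of bounded support. We obtain neither rates nor the null distribution of $L_n$. The arbitrary separable time dependence of [20], and the complex data and nonzero lags of [19], are not covered.

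## 5. Proofs of Theorems 1–4

Step 1 collects comparison tools, and Step 2 proves Theorem 1. Steps 3 and 4 give the two directions of Theorem 2. Steps 5 and 6 prove Theorems 3 and 4. The letter $C$ denotes constants independent of $p$, and a prime denotes an independent copy.

### 5.1. Step 1: Comparison inequalities and a variational formula

Write $W_U=\sum_ig_ia_i$ with independent standard normal $g_i$ and nonrandom Hermitian $a_i$. Let $\mathsf G_i$ be independent $N\times N$ GUE matrices with entry variance $1/N$. As $N\to\infty$, the mean spectral distribution of the block model $\sum_ia_i\otimes\mathsf G_i$ tends to $\mu_U$. This law is symmetric and supported in $[-2\sigma,2\sigma]$, where $\sigma^2=\|EU^2\|$; see [11, 15].

Put $\chi(U,\tilde U)=E\langle U\tilde UU\tilde U\rangle$, with the two matrices taken independent. By Wick's formula, $\gamma_U$ and $\mu_U$ both have second moment $\langle EU^2\rangle$, and
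$$\int x^4d\mu_U=2\langle(EU^2)^2\rangle,\qquad\int x^4d\gamma_U=2\langle(EU^2)^2\rangle+\chi(U,U).\tag{5.1}$$
Cauchy–Schwarz gives $\chi(U,U)\le\langle(EU^2)^2\rangle$. The matrix Khintchine inequality [17] gives $\int x^6d\gamma_U\le C\sigma^6$.

Let $\mathsf d(U,\tilde U)$ be the infimum of $\|U_1-U_2\|_{L^2}$ over pairs in which $U_1$ has the second moments of $U$ and $U_2$ has those of $\tilde U$. Any such pair can be replaced by a jointly Gaussian one. Thus $\mathsf d$ is the quadratic Wasserstein distance between the laws of $W_U$ and $W_{\tilde U}$, and it obeys the triangle inequality. The Hoffman–Wielandt inequality, applied to a Gaussian pair and to its block models, gives
$$\mathcal W_2(\gamma_U,\gamma_{\tilde U})\le\mathsf d(U,\tilde U),\qquad\mathcal W_2(\mu_U,\mu_{\tilde U})\le\mathsf d(U,\tilde U).\tag{5.2}$$
Here $\mathcal W_2$ is the Wasserstein distance on $\mathbb R$, which satisfies $\mathcal L^3\le\mathcal W_2^2$.

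Let $Q$ be an orthogonal projection. By the rank inequality [2, Theorem A.43], replacing $U$ by $QUQ$ moves each of $F^U$, $\gamma_U$ and $\mu_U$ by at most $2\langle I-Q\rangle$ in Lévy distance. For $Q=1_{[0,c]}(T)$, the matrix $QAQ$ is (2.1) built from $T_c=TQ$. By tightness, $\langle I-Q\rangle$ is uniformly small for large $c$.

We therefore assume that $\|T\|\le C$ unless stated otherwise. Then $(y_t)$ satisfies (A1)–(A3), and $\theta_k$ will refer to this sequence.

Suppose now that $\mathcal S_U$ maps real matrices to real matrices. For $\eta>0$ and real positive definite $V$, define
$$q_U(V)=\langle V\mathcal S_U(V)\rangle=\|V^{1/2}UV^{1/2}\|_{L^2}^2,\qquad J_U(V)=\eta\langle V\rangle+\tfrac12q_U(V)-\langle\log V\rangle.$$

**Lemma 1.** *The unique minimizer of $J_U$ is $V_U=-iM(i\eta)$, and $0<V_U\le I/\eta$. The minimum is*
$$\Lambda_U(\eta)=1+\tfrac12\int\log(x^2+\eta^2)\,d\mu_U(x).$$
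*For two sequences bounded in $L^2$, $\mathcal L(\mu_U,\mu_{\tilde U})\to0$ if and only if $\Lambda_U(\eta)-\Lambda_{\tilde U}(\eta)\to0$ for all $\eta>0$. In particular, this holds if $\sup_{0\le V\le I}|q_U(V)-q_{\tilde U}(V)|\to0$.*

*Proof.* Since $q_U\ge0$, the function $J_U$ tends to infinity at the boundary of the cone and at infinity. So it has a minimizer. Any minimizer satisfies $V^{-1}=\eta I+\mathcal S_U(V)$. Hence $V\le I/\eta$, and $iV$ is the solution of (2.2) at $i\eta$.

The minimum is concave in $\eta$. It has the continuous supergradient $\langle V_U\rangle=\int\eta(x^2+\eta^2)^{-1}d\mu_U$, which is therefore its derivative. It also lies between $1+\log\eta$ and $J_U(I/\eta)=1+\log\eta+q_U(I)/(2\eta^2)$. Integrating from $\eta$ to infinity gives the formula.

For the equivalence, pass to weakly convergent subsequences. Bounded second moments make the logarithm uniformly integrable, and a symmetric law is determined by its Stieltjes transform on the imaginary axis. The last assertion follows because both minimizers are at most $I/\eta$. ∎

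### 5.2. Step 2: From general distributions to the Gaussian matrix

Put $Y_t=p^{-1/2}y_ty_t^T$ and $R_t=\|y_t\|^2/p=|Y_t|_2$, so that $A=n^{-1/2}\sum_{t=1}^n(Y_t-EY_t)$. By (A1),
$$\omega(K)=\sup\big(ER_t^21(R_t>K)\big)^{1/2}\to0\quad\text{as }K\to\infty.$$

*Martingale approximation.* The tail $\sigma$-field is trivial, so $Y_t-EY_t=\sum_{k\ge0}\Pi_{t-k}Y_t$. Let $\Theta=\sum_k\theta_k$. Orthogonality for each fixed $k$ gives $\|A\|_{L^2}\le\Theta$.

The matrices $D_t=\sum_{k\ge0}\Pi_tY_{t+k}$ are martingale differences with $\|D_t\|_{L^2}\le\Theta$. For an interval $\mathcal I$ of $\ell$ integers,
$$\sum_{t\in\mathcal I}(Y_t-EY_t-D_t)=\sum_{k\ge0}\Big(\sum_{s\in\mathcal I-k}-\sum_{s\in\mathcal I}\Big)\Pi_sY_{s+k}.$$
For each $k$ there remain at most $2\min(k,\ell)$ orthogonal terms. Hence
$$\Big\|\ell^{-1/2}\sum_{t\in\mathcal I}(Y_t-EY_t-D_t)\Big\|_{L^2}\le\rho(\ell):=\sum_k\theta_k\sqrt{2\min(k/\ell,1)},\tag{5.3}$$
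and $\rho(\ell)\to0$ by dominated convergence.

*Independent blocks.* Fix $\varepsilon>0$ and choose $k_0$ with $\sum_{k>k_0}\theta_k<\varepsilon$. Let $\tilde y_t$ be the projection of $E(y_t|\xi_{t-m},\dots,\xi_t)$ onto the ball of radius $\sqrt{Kp}$, and let $\tilde Y_t=p^{-1/2}\tilde y_t\tilde y_t^T$. Projection onto a ball is a contraction, so
$$\|Y_t-\tilde Y_t\|_{L^2}\le\omega(K)+2\sqrt K\big(p^{-1}E\|y_t-E(y_t|\xi_{t-m},\dots,\xi_t)\|^2\big)^{1/2}.$$
Choose $K$ and then $m$ to make this less than $\varepsilon/(k_0+1)$.

The martingale differences $\tilde D_t=\sum_{k\le k_0}\Pi_t\tilde Y_{t+k}$ depend only on $\xi_{t-m},\dots,\xi_t$. They satisfy $\|D_t-\tilde D_t\|_{L^2}\le2\varepsilon$. With constants that now depend on $\varepsilon$,
$$|\tilde D_t|_1\le Cp^{-1/2},\qquad|\tilde D_t|_2\le C,\qquad\|\tilde D_t\|\le Cp^{1/2}.$$

Divide $\{1,\dots,n\}$ into consecutive intervals of length $b$, the last possibly shorter, and discard the first $m$ indices of each. Let $\Xi_j$ be the sum of $n^{-1/2}\tilde D_t$ over what remains of the $j$th interval. The $\Xi_j$ are centered and independent. By orthogonality, the discarded terms have total $L^2$ norm at most $C(m/b+m/n)^{1/2}$. For a large fixed $b$, the sum $\Xi=\sum_j\Xi_j$ therefore satisfies
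$$\limsup_p\|A-\Xi\|_{L^2}\le3\varepsilon.\tag{5.4}$$
Moreover $|\Xi_j|_1\le C(np)^{-1/2}$, $|\Xi_j|_2^2\le C/n$ and $\|\Xi_j\|^2\le Cp/n$.

*Replacement.* Fix $z$ with $v=\operatorname{Im}z>0$, and put $\phi(B)=\langle(B-zI)^{-1}\rangle$. The resolvent identity gives $|\phi(B)-\phi(\tilde B)|\le v^{-2}|B-\tilde B|_1$. The Efron–Stein inequality then gives $\operatorname{Var}\phi(\Xi)\le C/p$.

Replace the $\Xi_j$, one at a time, by independent matrices $W_{\Xi_j}$, and expand the resolvent to second order. The expectations of the terms of order at most two agree. By Hölder's inequality, the remainder for an increment $B$ is at most $v^{-4}|B|_3^3$. Now
$$|\Xi_j|_3^3\le\|\Xi_j\|^2|\Xi_j|_1\le Cn^{-1}\sqrt{p/n}.$$
By (5.1) and Cauchy–Schwarz,
$$E|W_{\Xi_j}|_3^3\le\sqrt3\,\|E\Xi_j^2\|^{1/2}\langle E\Xi_j^2\rangle\le Cn^{-1}\sqrt{p/n}.$$
Thus $|E\phi(\Xi)-E\phi(W_\Xi)|\le C\sqrt{p/n}\to0$.

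Using (5.2) and (5.4), and letting $\varepsilon\to0$, we get $E|\phi(A)-E\phi(W_A)|\to0$. The laws $\gamma_A$ have bounded second moments, so they are tight. The continuity theorem for Stieltjes transforms, applied along subsequences, proves convergence in probability.

*Almost sure convergence.* It suffices to show that $\mathbb P(|\phi(A)-E\phi(A)|>\varepsilon)$ is summable in $p$ for each $z$ and $\varepsilon$.

Suppose the columns are independent. Deleting the rank one term $n^{-1/2}Y_t$ changes $\phi(A)$ by at most $\min\{(pv)^{-1},v^{-2}(np)^{-1/2}R_t\}$. The martingale obtained by revealing the columns thus has increments bounded by $C/p$ and total conditional variance at most $C/p$. Freedman's inequality [10], applied to real and imaginary parts, bounds the probability by $4e^{-p/C}$.

Under the second hypothesis, resample $\xi_s$ and denote the new objects by a star. Then
$$|A-A^\star|_1\le(np)^{-1/2}\sum_{t=1}^np^{-1}\|y_t-y_t^\star\|\,(\|y_t\|+\|y_t^\star\|).$$
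So $\Pi_s\phi(A)$ has $L^{r/2}$ norm at most $C(np)^{-1/2}\sum_{t=1}^n\delta_{t-s,r}$, where $\delta_{k,r}=0$ for $k<0$. The squares of these bounds sum to at most $C/p$. Burkholder's inequality gives $E|\phi(A)-E\phi(A)|^{r/2}\le Cp^{-r/4}$, which is summable. Theorem 1 is proved. ∎

### 5.3. Step 3: Delocalization implies the Dyson equation

For $K\ge1$, write $\hat w=w1(\|w\|^2\le Kp)$ and $\kappa_K(w)=p^{-3}E(\hat w^T\hat w')^4$. The tensor $\Omega=E\hat w^{\otimes4}$ satisfies $\|\Omega\|^2=p^3\kappa_K(w)$. For every complex matrix $Q$ it follows that
$$E|\hat w^TQ\hat w'|^4=\Omega^T(Q\otimes Q\otimes\bar Q\otimes\bar Q)\Omega\le\|Q\|^4p^3\kappa_K(w).\tag{5.5}$$

**Lemma 2.** *Let $\|w\|^4/p^2$ be uniformly integrable and $\|Eww^T\|\le C$.*

*(a) The vector $w$ is delocalized if and only if $\kappa_K(w)\to0$ for every $K$. In that case $Bw$ is delocalized whenever $B$ is real with $\|B\|$ bounded.*

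*(b) If $p^{-1}(w^TBw-Ew^TBw)\to0$ in probability for every bounded sequence of real symmetric $B$, then $w$ is delocalized.*

*Proof.* (a) Let $l_\varepsilon(w)$ be the left side of (2.3). Since $E(w^Tw')^2\le Cp$ and $|\hat w^T\hat w'|\le Kp$, we have $\kappa_K(w)\le C\varepsilon^2+K^2l_\varepsilon(w)$. Conversely, split according to whether both $w$ and $w'$ survive truncation. Then (5.5) gives
$$l_\varepsilon(Bw)\le\varepsilon^{-2}\|B\|^8\kappa_K(w)+C\|B\|^4p^{-1}E\big[\|w\|^21(\|w\|^2>Kp)\big].$$
The last term is uniformly small for large $K$.

(b) Fix $K$. Let $W=W_U$ for $U=p^{-1/2}\hat w\hat w^T$, taken independent of $w$, and put $\Sigma_w=Eww^T$. Matching second moments gives
$$E(p^{-1}\hat w^TW\hat w)^2=\kappa_K(w),\qquad E\langle\Sigma_wW\rangle^2\le C/p.$$
Also $\|EW^2\|\le C$. By (5.1), spectral truncation at level $N$ gives $W=W_1+W_2$ with $\|W_1\|\le N$ and $\|W_2\|_{L^2}\le C/N$.

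For fixed $B$ we have $E(p^{-1}\hat w^TB\hat w)^2\le Kp^{-1}E\|B\hat w\|^2\le C|B|_2^2$. The hypothesis and uniform integrability give $\sup_{\|B\|\le N}\operatorname{Var}(p^{-1}w^TBw)\to0$. Conditioning on $W$, we obtain
$$\kappa_K(w)^{1/2}\le\big(E\langle\Sigma_wW_1\rangle^2\big)^{1/2}+C/N+o(1)\le C/N+o(1).$$
Let $N\to\infty$ and use (a). ∎

*Short windows.* Define
$$Z_\ell=\ell^{-1/2}\sum_{a=0}^{\ell-1}Y_{\tau+a},$$
and let $\hat Z_{\ell,K}$ be the same matrix built from the $\hat y_t$. We claim that
$$\limsup_p\mathsf d(A,Z_\ell)\le\rho(\ell),\qquad\limsup_p\mathsf d(A,\hat Z_{\ell,K})\le\rho(\ell)+\sqrt\ell\,\omega(K).\tag{5.6}$$

By orthogonality, $n^{-1/2}\sum_{t=1}^nD_t$ has the second moments of $D_\tau$. Likewise $\ell^{-1/2}\sum_aD_{\tau+a}$ has those of $D_{\tau+\alpha}$, where $\alpha$ is independent and uniform on $\{0,\dots,\ell-1\}$. Reducing $\tau+\alpha$ modulo $n$ makes it uniform on $\{1,\dots,n\}$ and changes it with probability at most $\ell/n$. Hence $\mathsf d(D_\tau,D_{\tau+\alpha})\le2\Theta\sqrt{\ell/n}$. Apply (5.3) to both sums and use $|EY_t|_2\le Cp^{-1/2}$. This proves the first bound, and the second follows from the definition of $\omega$.

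The matrix $\hat Z_{\ell,K}$ is nonnegative definite. Its norm is at most $K\sqrt{\ell p}$, and its mean has norm at most $C\sqrt{\ell/p}$. Thus
$$\|E\hat Z_{\ell,K}^2\|\le CK\ell.\tag{5.7}$$

For later use, put $e_k(V)=E(p^{-1}y_\tau^TVy_{\tau+|k|})^2$. Expanding the square gives
$$q_{Z_\ell}(V)=\ell^{-1}\sum_{a,b}E(p^{-1}y_{\tau+a}^TVy_{\tau+b})^2.$$
For $0\le V\le I$, shifting $\tau$ changes each expectation by $O(\ell/n)$, and $q_U(V)^{1/2}$ is 1-Lipschitz in $U$ for $\mathsf d$. Therefore
$$\limsup_p\sup_{0\le V\le I}\Big|q_A(V)-\sum_{|k|<\ell}\Big(1-\frac{|k|}\ell\Big)e_k(V)\Big|\le C\rho(\ell).\tag{5.8}$$

*The Gaussian resolvent.* Suppose $y_\tau$ is delocalized. Fix $\ell$ and $K$, and abbreviate $Z=\hat Z_{\ell,K}$, $\mathcal S=\mathcal S_Z$ and $\kappa_K=\kappa_K(y_\tau)$. For complex contractions $Q_1,\dots,Q_4$,
$$|E\langle ZQ_1Z'Q_2ZQ_3Z'Q_4\rangle|\le\ell^2\kappa_K.\tag{5.9}$$
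Indeed, the trace equals $\ell^{-2}p^{-3}$ times a sum of $\ell^4$ products of four bilinear forms. Each form pairs a vector from $Z$ with a vector from $Z'$. Since $y_t=0$ for $t>n$, shifting $\tau$ forward cannot increase the fourth absolute moment of such a form. Hölder's inequality and (5.5) now give (5.9).

Write $W_Z=\sum_ig_ia_i$ and $G=(W_Z-i\eta I)^{-1}$. By symmetry of $W_Z$, we have $EG=i\bar V$ with $\bar V$ real and positive definite. Gaussian integration by parts gives $E[W_ZG]=-E[\mathcal S(G)G]$, so
$$(\eta I+\mathcal S(\bar V))\bar V=I+\Delta,\qquad\Delta=E[\mathcal S(G-EG)(G-EG)].$$
Let $G_s$ be the resolvent at $i\eta$ of $sW_Z+\sqrt{1-s^2}\,W_Z'$. The Gaussian covariance identity gives
$$\Delta=\int_0^1\sum_{i,j}E[a_iGa_jGa_iG_sa_jG_s]\,ds.$$
The sums over $i$ and $j$ are expectations over two independent copies of $Z$. Test $\Delta$ against a contraction and apply (5.9) with the resolvents held fixed. This yields $|\Delta|_1\le\eta^{-4}\ell^2\kappa_K$, which tends to zero by Lemma 2.

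For Hermitian $B$, splitting into positive and negative parts shows that $|\mathcal S(B)|_1\le\|EZ^2\|\,|B|_1$. Comparing with $V_Z=(\eta I+\mathcal S(V_Z))^{-1}$, we get
$$|\bar V-V_Z|_1\le\eta^{-1}|\Delta|_1+\eta^{-2}\|EZ^2\|\,|\bar V-V_Z|_1.$$
By (5.7), $|\bar V-V_Z|_1\to0$ for all large $\eta$. Subsequential limits of $\gamma_Z$ and $\mu_Z$ thus have Stieltjes transforms that agree on a half-line, so they coincide. Hence $\mathcal L(\gamma_Z,\mu_Z)\to0$.

Use (5.2) and (5.6), and let $K\to\infty$ and then $\ell\to\infty$. This gives $\mathcal L(\gamma_A,\mu_A)\to0$. With Theorem 1, it proves sufficiency in Theorem 2(b). Sufficiency in Theorem 2(a) follows from Lemma 2(a) and the reduction in Step 1.

### 5.4. Step 4: Necessity of delocalization

**Lemma 3.** *Let $B$ be real symmetric random matrices with $\mathsf d(A,B)\to0$, $\|EB^2\|\le C$ and $\chi(B,B)\to0$. Then $y_\tau$ is delocalized.*

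*Proof.* By Cauchy–Schwarz, $\mathcal S_U$ has norm at most $\|EU^2\|$ with respect to $|\cdot|_2$. Since $\chi(U_1,U)=E\langle U_1\mathcal S_U(U_1)\rangle$,
$$|\chi(U_1,U)-\chi(U_2,U)|\le\|EU^2\|\,\mathsf d(U_1,U_2)\,(\|U_1\|_{L^2}+\|U_2\|_{L^2}).\tag{5.10}$$
The bound (5.7) grows with the window, so we approximate the two arguments of $\chi$ by windows of different lengths.

Fix $K\ge1$ and $0<\varepsilon<1$. By (5.6), choose $Z^{(1)}=\hat Z_{\ell_1,K_1}$ with $K_1\ge K$ and $\limsup\mathsf d(B,Z^{(1)})\le\varepsilon$. Then (5.10) gives $\limsup\chi(Z^{(1)},B)\le C\varepsilon$.

Next choose $Z^{(2)}=\hat Z_{\ell_2,K_2}$ with $K_2\ge K$ and $\limsup\mathsf d(B,Z^{(2)})\le\varepsilon/(K_1\ell_1)$. By (5.7), (5.10) and the symmetry of $\chi$,
$$\limsup_p\chi(Z^{(1)},Z^{(2)})\le C\varepsilon,$$
where $C$ does not depend on $\varepsilon$.

Take the two windows independent. Let $N$ be the $\ell_1\times\ell_2$ matrix of inner products between their truncated vectors. Then
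$$\chi(Z^{(1)},Z^{(2)})=\frac{E\operatorname{tr}[(NN^T)^2]}{\ell_1\ell_2p^3}\ge\frac1{\ell_1\ell_2p^3}\sum_{a,b}EN_{ab}^4\ge\kappa_K(y_\tau)-o(1).$$
For the last inequality, lower both truncation levels to $K$. The shifts by $a$ and $b$ omit at most a fraction $(\ell_1+\ell_2)/n$ of the pairs of times $(s,t)$. Each pair contributes $p^{-3}E(\hat y_s^T\hat y_t')^4\le CK^2$.

Thus $\kappa_K(y_\tau)\to0$, and Lemma 2(a) applies. ∎

In Theorem 2(b), convergence implies $\mathcal L(\gamma_A,\mu_A)\to0$. Both laws have bounded sixth moments, so the difference of their fourth moments tends to zero. By (5.1) this difference is $\chi(A,A)$. Lemma 3 gives necessity.

For Theorem 2(a), let $A_0$ be the matrix with $T=I$, and take $T=Q=1_{[0,N]}(EA_0^2)$. Then $\langle I-Q\rangle\le C/N$ and
$$\|E(QA_0Q)^2\|\le\|Q(EA_0^2)Q\|\le N.$$
By part (b), $Qx_\tau$ is delocalized. Write $w=x_\tau$ and split $w^Tw'=w^TQw'+w^T(I-Q)w'$. This gives
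$$l_\varepsilon(w)\le4l_{\varepsilon/2}(Qw)+4p^{-1}E(w^T(I-Q)w')^2\le o(1)+C/N.$$
Letting $N\to\infty$ completes the proof of Theorem 2. ∎

### 5.5. Step 5: Characterization of the law $F_H$

Let $\mathsf G$ be a $p\times p$ GUE matrix with entry variance $1/p$. Give the subscript $0$ to the objects attached to $T^{1/2}\mathsf GT^{1/2}$. Then
$$\mathcal S_0(B)=\langle TB\rangle T,\qquad q_0(V)=\langle TV\rangle^2,\qquad V_0=(\eta I+v_pT)^{-1},$$
where $v_p=\int u(\eta+v_pu)^{-1}dF^T(u)$.

For the moment, allow $T$ to be unbounded. The last equation gives $v_p\le1$, and hence $\liminf v_p\ge\int u(\eta+u)^{-1}dH>0$. Every limit point solves $v=\int u(\eta+vu)^{-1}dH$. By monotonicity this equation has one positive solution $v(\eta)\le1$. Comparison with (2.4) shows that $s_2(i\eta)=iv(\eta)$ and $\mu_0\to F_H$.

For a continuity point $c$ of $H$, let $H_c$ be the limit of $F^{T_c}$. The rank inequality gives $\mathcal L(F_{H_c},F_H)\le2(1-H(c))$. Conditions (i) and (ii) concern the model built from $T_c$. If $H$ has bounded support and $c$ lies beyond it, then $H_c=H$ and the truncation changes $A$ by rank $o(p)$.

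It therefore suffices to prove both directions for bounded $T$, with $y_t^c=y_t$. Put $h_j=\int u^jdH$. By (5.1), $F_H$ has second moment $h_1^2$ and fourth moment $2h_1^2h_2$.

For real symmetric $B$, define
$$\zeta_k(B)=p^{-1}y_\tau^TBy_{\tau+k}-1_{\{k=0\}}\langle TB\rangle.$$
Cauchy–Schwarz and (A1) give
$$E|\zeta_k(B)|\le C|B|_1,\tag{5.11}$$
and $\zeta_k(B)^2$ is uniformly integrable over bounded $B$. By the Weierstrass theorem, (ii) is therefore equivalent to $\zeta_k(g(T))\to0$ in $L^1$, or in $L^2$, for all $k$ and all continuous $g$.

Since $Ey_\tau y_\tau^T=T$, we have $e_0(V)=q_0(V)+E\zeta_0(V)^2$. Also $e_k(V)=E\zeta_k(V)^2$ for $k\ge1$. All terms of the sum in (5.8) are nonnegative. Letting $\ell\to\infty$ there gives, for each fixed $k\ge1$ and uniformly over $0\le V\le I/\eta$,
$$q_A(V)-q_0(V)\ge E\zeta_0(V)^2+E\zeta_k(V)^2-o(1).\tag{5.12}$$

On the set $0<V\le I/\eta$, the second derivative of $J_0$ in a direction $B$ is at least $\langle V^{-1}BV^{-1}B\rangle\ge\eta^2|B|_2^2$. Now write
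$$\Lambda_A-\Lambda_0=J_0(V_A)-J_0(V_0)+\tfrac12\big(q_A(V_A)-q_0(V_A)\big).$$
Combining these facts, we obtain the key inequality
$$2(\Lambda_A-\Lambda_0)\ge\eta^2|V_A-V_0|_2^2+E\zeta_0(V_A)^2+E\zeta_k(V_A)^2-o(1).\tag{5.13}$$

*Sufficiency.* By (ii) and the convergence of $v_p$, we have $\zeta_k(V_0)\to0$ in $L^2$ for all $k$. Then (5.8) gives $q_A(V_0)-q_0(V_0)\to0$, so $\Lambda_A\le J_A(V_0)=\Lambda_0+o(1)$. Together with (5.13) and Lemma 1, this shows $\mu_A\to F_H$. By (i) and Step 3, $\gamma_A\to F_H$. Theorem 1 finishes this direction.

*Necessity of (i).* Suppose $F^A\to F_H$ in probability, so that $\gamma_A\to F_H$. By (5.2), (5.6) and (5.7), $\gamma_A$ is approximated arbitrarily well in $\mathcal W_2$ by sequences with bounded fourth moments. Hence $x^2$ is uniformly integrable under $\gamma_A$, and
$$q_A(I)=\int x^2d\gamma_A\to h_1^2=\lim q_0(I).$$
By (5.12), $\zeta_k(I)\to0$ in $L^2$ for every $k\ge0$.

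Next,
$$EZ_\ell^2=\ell^{-1}\sum_{a,b}E\big[(p^{-1}y_{\tau+a}^Ty_{\tau+b})\,y_{\tau+a}y_{\tau+b}^T\big],$$
and $|y_sy_t^T|_1=\sqrt{R_sR_t}$ is bounded in $L^2$. Cauchy–Schwarz gives $|EZ_\ell^2-h_1T|_1\to0$ for each $\ell$. We also have
$$|EU^2-E\tilde U^2|_1\le\mathsf d(U,\tilde U)(\|U\|_{L^2}+\|\tilde U\|_{L^2}).\tag{5.14}$$
With (5.6), this proves $|EA^2-h_1T|_1\to0$.

Let $Q=1_{[-1,1]}(EA^2-h_1T)$ and $B=QAQ$. Then $\langle I-Q\rangle\to0$, and
$$\|EB^2\|\le1+h_1\|T\|,\qquad\|A-B\|_{L^2}^2\le4\langle(I-Q)EA^2\rangle\to0.$$
So $\gamma_B\to F_H$ with bounded sixth moments, and (5.1) gives
$$2\langle(EB^2)^2\rangle+\chi(B,B)\to2h_1^2h_2.$$
By (5.14), $|EB^2-h_1T|_1\to0$. Both matrices are bounded in norm, so $\langle(EB^2)^2\rangle\to h_1^2h_2$. Thus $\chi(B,B)\to0$, and Lemma 3 proves (i).

*Necessity of (ii).* Step 3 now gives $\mu_A\to F_H$. By Lemma 1, $\Lambda_A-\Lambda_0\to0$ for every $\eta$. Hence each of the three nonnegative terms in (5.13) tends to zero. By (5.11),
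$$\zeta_k\big((T+\beta I)^{-1}\big)\to0\quad\text{in }L^1,\qquad\beta=\eta/v(\eta)\ge\eta.$$

The continuous functions $g$ on $[0,\sup\|T\|]$ for which $\zeta_k(g(T))\to0$ in $L^1$ form a uniformly closed linear space. It contains $(u+\beta)^{-1}$ for arbitrarily large $\beta$. Suppose it contains all powers of degree less than $j$, which is vacuous for $j=0$. By polynomial division it contains $\beta u^j/(u+\beta)$, and letting $\beta\to\infty$ shows that it contains $u^j$. Induction proves (ii), and Theorem 3 follows. ∎

### 5.6. Step 6: Stationary panels

The matrix $f(\lambda)$ is the real part of a spectral density, so it is nonnegative definite almost everywhere. Let $\lambda$ be uniform on $[-\pi,\pi]$ and independent of $\mathsf G$, and put $U=f(\lambda)^{1/2}\mathsf Gf(\lambda)^{1/2}$. Then (2.6) is the equation (2.2) for $U$, so $\nu=\mu_U$. Replacing $U$ by $QUQ$ replaces $f$ by $QfQ$, so we may again take $T$ bounded.

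By Parseval's identity,
$$q_U(V)=\sum_{k\in\mathbb Z}\langle VT^{1/2}\Gamma_kT^{1/2}\rangle^2.$$
By (2.5) and uniform integrability, $e_k(V)$ differs from the $k$th term by $o(1)$, uniformly over $0\le V\le I$. The summability assumption and (5.8) give $\sup_{0\le V\le I}|q_A(V)-q_U(V)|\to0$. Lemma 1 yields $\mathcal L(\mu_A,\nu)\to0$. Finally, $x_\tau$ is delocalized by Lemma 2(b), and Theorem 2 proves Theorem 4. ∎

It remains to verify Remark 2. We have $\|\Gamma_k\|\le\sum_j\psi_j\psi_{j+|k|}$, and these bounds are square summable by Minkowski's inequality and (2.7).

The variable $x_0^TBx_k$ is a quadratic form in the coordinates of the innovations. Its matrix has bounded norm and rank at most $p$, so its variance is $O(p)$. This proves (2.5) and, with $B=I$ and $k=0$, also (A1). The expression in (A2) is at most $\sum_{k>m}\psi_k^2$.

For (A3), put $a=\Psi_k\xi_{t-k}$ and $b=\sum_{j>k}\Psi_j\xi_{t-j}$. Then
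$$\Pi_{t-k}(x_tx_t^T)=ab^T+ba^T+aa^T-Eaa^T.$$
Hence $\theta_k\le2\psi_k(\sum_{j>k}\psi_j^2)^{1/2}+C\psi_k^2$, which is summable by (2.7).
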